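\documentclass[letterpaper, 11pt]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm, cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\CR}{\mathcal{C}}
\newcommand{\TR}{\mathcal{T}}
\newcommand{\EX}{\mathcal{E}}
\newcommand{\ud}{\mathrm{d}}


\begin{document}

\title{On Time Sharing and the Capacity Region of Memoryless Noncoherent Rayleigh-Fading Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The memoryless noncoherent Rayleigh-fading multiple-access channel with $K \geq 2$ users, single antennas and average power
constraints is considered. Time sharing with power control is known to achieve its sum capacity. It is shown that time sharing
never achieves the whole capacity region, and that the supremum over all powers of the total rate it loses is exactly $\log K$ nats.
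It is also shown that, unless the total signal to noise ratio (SNR) belongs to a certain discrete set, the capacity region and the
time-sharing region coincide in a neighbourhood of the time-sharing point of maximum sum rate. Finally, the whole capacity region is
obtained in closed form up to a vanishing error when all SNRs tend to infinity, at arbitrary relative speeds, and up to the order at
which time sharing ceases to be optimal when they tend to zero in fixed proportions.
\end{abstract}


\section{Introduction}

When the fading coefficients of a wireless link change too quickly to be estimated, communication has to be noncoherent. The simplest
model for this situation is the memoryless Rayleigh-fading channel, and with one user it is fairly well understood.
Abou-Faycal \textit{et al.}~\cite{abou-faycal} proved that under an average power constraint the optimal input magnitude takes finitely
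many values. The capacity grows double-logarithmically in the signal to noise ratio (SNR)~\cite{taricco_elia}, and the constant term was
found by Lapidoth and Moser~\cite{lapidoth_moser}. De la Kethulle de Ryhove, Marina and \O ien~\cite{source} expressed the mutual
information of inputs with two mass points in closed form, and the low-SNR capacity was further analysed in~\cite{rezki}.

The formula of~\cite{source} originated in Marina's study~\cite{marina} of a different problem, that of the capacity region of the
corresponding two-user multiple-access channel. Inner and outer bounds were compared there, and it was suggested that the boundary of
the region is achieved by time sharing. This is true of the sum capacity: the output depends on the inputs only through their total
energy, so that nothing is lost by letting one user transmit at a time~\cite{shamai_wyner, shamai_marzetta}. The work on block
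fading in~\cite{shamai_marzetta, devassy} and on Rician fading in~\cite{lin_moser} also concerns the sum rate. To our knowledge, it has
remained open how much of the rest of the boundary is achieved by time sharing, and what replaces it elsewhere.

In this paper, we address these questions for any number $K \geq 2$ of users. Firstly, for every total SNR outside a discrete set, time
sharing achieves a whole $(K-1)$-dimensional piece of the boundary around its point of maximum sum rate (Theorem~\ref{th:local}).
This does not happen on the unfaded Gaussian channel, where that point of contact is isolated. At low SNR the piece is given exactly by
the expressions of~\cite{source}. Secondly, we determine the whole region up to $o(1)$ when all SNRs tend to infinity, whatever their
relative sizes (Theorem~\ref{th:high}). Thirdly, when the SNRs tend to zero in fixed proportions, we determine it up to the order
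at which it separates from the time-sharing region (Theorem~\ref{th:low}). Fourthly, time sharing misses part of the region at all powers,
and its worst-case total loss is exactly $\log K$ nats, i.e.\ one bit for two users (Theorem~\ref{th:gap}).

Our converses use auxiliary output distributions as in~\cite{lapidoth_moser}, here chosen as functions of the inputs already decoded.
Log-uniform inputs on separated power scales were used for noncoherent networks by Lapidoth~\cite{lapidoth_networks}, and
Theorem~\ref{th:low} is a noncoherent counterpart of the low-power suboptimality of time sharing found in~\cite{caire}.
Theorem~\ref{th:local} requires an auxiliary fact about the single-user channel. Its proof counts zeros as
in~\cite{dytso, favano} and follows the mass points as the constraint varies, as was done for the Gaussian channel in~\cite{barletta}.

The paper is organised as follows. Sec.~\ref{sec:cm} introduces the model and the tools. The exact local result is proved in
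Sec.~\ref{sec:local}, the two asymptotic regimes are treated in Sec.~\ref{sec:asymptotic}, and the worst-case loss is found in
Sec.~\ref{sec:gap}. Sec.~\ref{sec:conclusions} concludes the paper.

\section{Channel Model}
\label{sec:cm}

At each time instant the receiver observes
\begin{equation}
  V = A_1 U_1 + \cdots + A_K U_K + W,
\end{equation}
where $U_k \in \mathbb{C}$ is the symbol of user $k$, whose average power is at most $P_k > 0$. The variables $A_1, \ldots, A_K, W$ are
$\mathcal{N}_{\mathbb{C}}(0,1)$, independent of each other and over time, and unknown to all terminals. (Other variances can be absorbed
in the $P_k$.) Let $X_k = |U_k|^2$ and $S = X_1 + \cdots + X_K$. Then $Y = |V|^2$ is a sufficient statistic, and given $S = x$ its density is
\begin{equation}
  f_x(y) = \frac{1}{1+x} \, e^{-y/(1+x)}, \qquad y \geq 0.
\end{equation}
Logarithms are natural and $\gamma$ is Euler's constant. Note that $D(f_x \| f_0) = x - \log(1+x) \leq x$.

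\subsection{The Single-User Channel}

Let $C(P)$ be the capacity when $K=1$. It is concave, $C(P) \leq \log(1+P)$, $C(P)/P \to 1$ as $P \to 0$~\cite{verdu},
and~\cite{lapidoth_moser}
\begin{equation}
  \label{eq:LM}
  C(P) = \log \log P - 1 - \gamma + o(1), \qquad P \to \infty.
\end{equation}
By~\cite{abou-faycal}, the optimal energy $X^*$ has a unique law, with mean $P$ and finitely many mass points, one of which is zero.
It is characterised by the following Kuhn--Tucker condition. Let $a$ be a supergradient of $C$ at $P$, let $q_a$ be the output density
induced by $X^*$, and let $\phi(a) \triangleq \max_Q \{C(Q) - aQ\}$. Then
\begin{equation}
  \label{eq:KT}
  G_a(x) \triangleq \phi(a) + a x - D(f_x \| q_a) \geq 0, \qquad x \geq 0,
\end{equation}
with equality at the mass points. For any input $X$ with finite mean and output density $q$,
\begin{equation}
  \label{eq:slack}
  I(X;Y) - a E[X] = \phi(a) - E[G_a(X)] - D(q \| q_a).
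\end{equation}
Equality in~(\ref{eq:KT}) at two points determines $a$. Conversely, $a$ determines $q_a$ by~(\ref{eq:slack}), and $q_a$ determines the
input law by uniqueness of Laplace transforms. Hence $C$ is differentiable and strictly concave, and $a = C'(P)$ decreases continuously
from $1$ to $0$. By~(\ref{eq:slack}) and tightness, the law of $X^*$ is weakly continuous in $P$. The above estimates of $C$ also give
\begin{equation}
  \label{eq:phi}
  0 < \phi(a) \leq a - 1 - \log a, \qquad \phi(a) = \log\log(1/a) - 1 - \gamma + o(1) \quad (a \to 0).
\end{equation}

\subsection{The Capacity Region and the Time-Sharing Region}

For independent inputs, all nonnegative rates with $\sum_{k \in A} R_k \leq I(X_A; Y | X_{A^c})$ for every
$A \subset \{1, \ldots, K\}$ are achievable. The capacity region $\CR$ is obtained by averaging these bounds, and the powers $E[X_k]$, over
a time-sharing variable and taking the closure~\cite{elgamal_kim}. The time-sharing region $\TR \subset \CR$ consists of the nonnegative
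rates for which
\begin{equation}
  R_k \leq \tau_k \, C(P_k/\tau_k), \qquad k = 1, \ldots, K,
\end{equation}
for some probability vector $\tau$. Both regions are compact, convex, and closed under reducing rates. They are thus determined by the
maxima $\Psi_\CR(w)$ and $\Psi_\TR(w)$ of $\sum_k w_k R_k$ for positive weights $w$.

Given $w$, we number the users so that $w_1 \geq \cdots \geq w_K$, and set $w_{K+1} = 0$ and $\Delta_k = w_k - w_{k+1}$. For given
independent inputs the largest weighted sum is attained by successive decoding, and equals
\begin{equation}
  \label{eq:Iw}
  I_w \triangleq \sum_{k=1}^K w_k \, I(X_k; Y | X_{>k}) = \sum_{k=1}^K \Delta_k \, I(X_{\leq k}; Y | X_{>k}).
\end{equation}
Consequently, if $I_w \leq b + \sum_k \lambda_k E[X_k]$ for all independent inputs with finite means, where $\lambda_k \geq 0$, then
$\Psi_\CR(w) \leq b + \sum_k \lambda_k P_k$.

The derivative of $\tau C(P_k/\tau)$ is $\phi(C'(P_k/\tau))$, which is strictly decreasing in $\tau$ and tends to infinity as $\tau \to 0$.
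The best time fractions for $w$ are therefore unique and positive. Writing $a_k = C'(P_k/\tau_k)$ and $\lambda_k = w_k a_k$, there is
a number $T>0$ such that
\begin{equation}
  \label{eq:TS}
  w_k \, \phi(a_k) = T \quad \mbox{for all } k, \qquad \Psi_\TR(w) = T + \sum_k \lambda_k P_k.
\end{equation}

We shall use two standard inequalities. Let $S_k = X_1 + \cdots + X_k$ and $\xi_k = S_k/(1 + S - S_k)$. Given the inputs,
$Y/(1+S-S_k)$ has density $f_{\xi_k}$. Hence
\begin{equation}
  \label{eq:dual}
  I_w \leq E\Big[ \sum_k \Delta_k \, D(f_{\xi_k} \| r_k) \Big]
\end{equation}
for any densities $r_1, \ldots, r_K$, where $r_k$ \emph{may depend on} $X_{>k}$. Moreover, Jensen's inequality shows that for a
mixture $\sum_j c_j g_j$ of densities and any probability vector $\rho$,
\begin{equation}
  \label{eq:mix}
  D\Big(f \,\Big\|\, \sum_j c_j g_j\Big) \leq \sum_j \rho_j \Big[ D(f \| g_j) + \log \frac{\rho_j}{c_j} \Big].
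\end{equation}

\section{Exact Optimality of Time Sharing Near the Sum-Rate Point}
\label{sec:local}

Let $P = P_1 + \cdots + P_K$. The fractions $\tau_k = P_k/P$ give the point $R^*$ with coordinates $R_k^* = (P_k/P)\, C(P)$, which
achieves the sum capacity $C(P)$.

\begin{theorem}
\label{th:local}
There is a set $\EX \subset (0, \infty)$, independent of $K$ and with finitely many points in every bounded interval, such that
whenever $P \notin \EX$ the regions $\CR$ and $\TR$ coincide in a neighbourhood of $R^*$. In particular, the rates
$R_k = \tau_k C(P_k/\tau_k)$ lie on the boundary of $\CR$ for all probability vectors $\tau$ sufficiently close to $(P_k/P)_k$.
\end{theorem}

The set $\EX$ comes from the following lemma, which is proved in Appendix~A.

\begin{lemma}
\label{lemma:single}
There is a set $\EX \subset (0,\infty)$ with finitely many points in every bounded interval such that, for $P \notin \EX$, the optimal
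energy $X^*$ and its largest mass point $x_{\max}$ have these properties:
\begin{enumerate}
\item[(i)] If $X^*$ is distributed as a sum of two independent nonnegative random variables, then one of them is almost surely zero.
\item[(ii)] There are $\eta, c > 0$ such that $G_a(x) \geq c x$ for all $a$ sufficiently close to $C'(P)$ and all
$x \in [0, 3\eta] \cup [x_{\max} + \eta, \infty)$.
\end{enumerate}
Moreover, there is an interval $(0, P_c)$, disjoint from $\EX$, on which $X^*$ has two mass points, and $x_{\max} \to \infty$ as $P \to 0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Let $a = C'(P)$. We claim that for all $w$ sufficiently close to $(1, \ldots, 1)$ and all independent inputs with finite means,
\begin{equation}
  \label{eq:claim}
  J \triangleq I_w - \sum_k \lambda_k E[X_k] \leq T,
\end{equation}
with the notation of~(\ref{eq:TS}). Suppose instead that $J > T$ along a sequence of weights tending to $(1, \ldots, 1)$ and a
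sequence of inputs. We may assume that the order of the weights is fixed. The best time fractions tend to $(P_k/P)_k$, so that
$a_k \to a$ and $T \to \phi(a)$.

Since $I_w \leq w_1 \log(1 + E[S])$, the means $E[S]$ are bounded. By independence,
\begin{equation}
  \label{eq:percost}
  0 \leq I(X_k; Y | X_{>k}) \leq I(X_k; Y | X_j, j \neq k) \leq E[X_k].
\end{equation}
Thus $J = I(S;Y) - aE[S] + o(1)$, and~(\ref{eq:slack}) shows that the output density tends to $q_a$ in relative entropy. Along a
subsequence every $X_k$ converges weakly, and the sum of the independent limits is distributed as $X^*$. By property~(i), one input,
say $X_i$, converges weakly to $X^*$.

We now compare $J$ with the single-user problem of user $i$. Let $Z = S - X_i$. By the chain rule,
\[
  J = w_i \big( I(S;Y) - a_i E[S] \big)
      + \sum_{k \neq i} \big[ (w_k - w_i) I(X_k; Y | X_{>k}) - (\lambda_k - \lambda_i) E[X_k] \big].
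\]
Using~(\ref{eq:slack}), (\ref{eq:TS}) and~(\ref{eq:percost}), we obtain
\begin{equation}
  \label{eq:localJ}
  J \leq T - w_i \, E[G_{a_i}(X_i + Z)] + o(1)\, E[Z].
\end{equation}
Far enough along the sequence, the events $\{X_i < \eta\}$ and $\{X_i > x_{\max} - \eta\}$ both have probability at least some $c' > 0$.
By property~(ii), $G_{a_i}(X_i + z) \geq cz$ holds on the first event if $z \leq 2\eta$, and on the second if $z > 2\eta$. Since $Z$ is
independent of $X_i$ and $G_{a_i} \geq 0$, it follows that $E[G_{a_i}(X_i+Z)] \geq c c' E[Z]$. Then~(\ref{eq:localJ}) eventually gives
$J \leq T$, a contradiction. This proves~(\ref{eq:claim}), and hence $\Psi_\CR(w) = \Psi_\TR(w)$ near $(1, \ldots, 1)$.

An outer normal $w$ of $\TR$ at $R^*$ is nonnegative, and stationarity in $\tau$ shows that $w_k \phi(a)$ does not depend on $k$.
By compactness, all outer normals at points near $R^*$ therefore have directions near $(1, \ldots, 1)$. Suppose that
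$R \in \CR \setminus \TR$ is close to $R^*$, and let $R'$ be the nearest point of $\TR$. Then $w = R - R'$ is such a normal, and
$\Psi_\CR(w) \geq w \cdot R > w \cdot R' = \Psi_\TR(w)$, which is impossible. Finally, the point with fractions $\tau$ maximises
$w \cdot R$ over $\TR$ for $w_k = 1/\phi(C'(P_k/\tau_k))$, and so is a boundary point.
\end{proof}

When $P < P_c$, every user signals with two mass points during its own slot. The piece of the boundary found above is then given
exactly by the hypergeometric expression of~\cite{source}, maximised over the probability of the nonzero mass point.

\section{Closed-Form Expressions for the Capacity Region at High and Low SNR}
\label{sec:asymptotic}

\subsection{High SNR}

Let $1 \geq w_1 \geq \cdots \geq w_K > 0$. No ordering of the powers is assumed. Define $\Pi_k = P_1 + \cdots + P_k$,
$L_k = \log \Pi_k$ and $m_k = e^{-1-\gamma} L_k$, with $L_0 = m_0 = 0$, and let
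\begin{equation}
  \label{eq:V}
  V_1 = w_1 \log m_1, \qquad V_k = w_k \log \big( e^{V_{k-1}/w_k} + m_k - m_{k-1} \big).
\end{equation}

\begin{theorem}
\label{th:high}
For fixed $K$ we have $\Psi_\CR(w) = V_K + o(1)$ as $\min_k P_k \to \infty$, uniformly in the powers and in
$1 \geq w_1 \geq \cdots \geq w_K > 0$.
\end{theorem}

For example, let $K=2$ and $P_1 = P_2^\alpha$ with $0 < \alpha < 1$, and let $h_b$ be the binary entropy function. Up to $o(1)$, the
boundary consists of the curve
\begin{equation}
  R_1 = (1-p)\, C(P_1), \qquad R_2 = h_b(p) + p \big[ C(P_2) + \log(1-\alpha) \big], \qquad 0 \leq p \leq 1 - \alpha,
\end{equation}
followed by a segment of slope $-1$ ending at $(0, C(P_2))$. Time sharing only gives the straight line between the two single-user
points, and the curve rises above this line by $\log(2-\alpha)$.

\begin{proof}
We first note that~(\ref{eq:V}) is stable. By induction $e^{V_k/w_k} \geq m_k$, and the map $v \mapsto w \log(e^{v/w} + d)$ is
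$1$-Lipschitz for $d \geq 0$. Hence $V_K$ changes by only $o(1)$ if each increment $m_k - m_{k-1}$ is replaced by a nonnegative
number differing from it by $o(m_k)$.

\emph{Converse.} Fix $\eta \in (0,1)$, and in this proof let $a_k = \eta^2/\Pi_k$ and $M_k = e^{\phi(a_k)}$, with $M_0 = 0$. The $M_k$
are increasing, and $M_k = m_k(1+o(1))$ by~(\ref{eq:phi}). Let $\tilde V_k$ be given by~(\ref{eq:V}) with $M_k$ in place of $m_k$, so that
$\tilde V_K = V_K + o(1)$. For $j \leq k$ put
\[
  u_{jk} = \exp \bigg( - \frac{\tilde V_j}{w_j} - \sum_{i=j+1}^k \frac{\tilde V_i - \tilde V_{i-1}}{w_i} \bigg), \qquad u_{k+1,k} = 0.
\]
Then $u_{j-1,k}/u_{jk} = \exp( \tilde V_{j-1}/w_j - \tilde V_{j-1}/w_{j-1}) \geq 1$, and
\begin{equation}
  \label{eq:u}
  \sum_{j \leq k} (M_j - M_{j-1})\, u_{jk} = 1, \qquad - \sum_{k \geq j} \Delta_k \log u_{jk} = \tilde V_K.
\end{equation}
The first identity follows from the recursion by induction on $k$, and the second from $\sum_{k \geq i} \Delta_k = w_i$. Summing the
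first by parts shows that
\[
  \bar r_k = \sum_{i \leq k} (u_{ik} - u_{i+1,k})\, M_i \, q_{a_i}
\]
is a density. Apply~(\ref{eq:mix}) with $\rho_i = (u_{ik} - u_{i+1,k})/u_{jk}$ for $j \leq i \leq k$. Since the $a_i$ decrease,
(\ref{eq:KT}) gives
\begin{equation}
  \label{eq:band}
  D(f_x \| \bar r_k) \leq - \log u_{jk} + a_j x \qquad \mbox{for every } j \leq k.
\end{equation}

In~(\ref{eq:dual}), choose $r_k = \bar r_k$ if $S - S_k < \Pi_k/\eta$, and $r_k = f_0$ otherwise. The first alternative holds exactly
for $k \geq j$, where $j \leq K$ depends on the inputs. For $k<j$ we have $D(f_{\xi_k} \| f_0) \leq \xi_k \leq \eta S_k/\Pi_k$. For
$k \geq j$ we use~(\ref{eq:band}) with this $j$, noting that $a_j \xi_k \leq a_j S \leq \eta^2 S_j/\Pi_j + \eta$. By~(\ref{eq:u}),
\[
  I_w \leq \tilde V_K + \eta + 2 \eta \sum_k E[S_k]/\Pi_k.
\]
Thus $\Psi_\CR(w) \leq V_K + (2K+1)\eta + o(1)$, and $\eta$ is arbitrary.

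\emph{Achievability.} If $L_k - L_{k-1} < \sqrt{L_k}$, let user $k$ be silent and put $d_k = 0$. Otherwise let it be ``on'' with
probability $p_k$. When on, it draws $\log X_k$ uniformly from $[L_{k-1} + L_k^{1/4}, \log P_k]$, and when off it sends zero. Let $d_k$ be
$e^{-1-\gamma}$ times the length of this interval, noting that $\log P_k = L_k - o(1)$ for such a user. In both cases $X_k \leq P_k$ and
$d_k = m_k - m_{k-1} + o(m_k)$.

Consider a user $k$ that is not silent, and condition on $X_{>k} = 0$. We have $1 + S_{k-1} \leq 2e^{L_{k-1}}$. Comparing $\log Y$ with
$L_{k-1} + \frac12 L_k^{1/4}$ thus reveals whether the user is on, with error probability $o(1)$ under both hypotheses. When it is on,
$Y = X_k (1+\delta) E_1$, where $E_1$ is a unit exponential variable independent of the inputs and $\delta = (1+S_{k-1})/X_k$ is uniformly
$o(1)$. The differential entropies given this event satisfy
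\begin{align*}
  h(\log Y) &\geq h\big(\log (1+S_k) \,\big|\, S_{k-1}\big) = h(\log X_k) - E[\log(1+\delta)], \\
  h(\log Y | X_k) &\leq E\big[ Y/X_k - \log (Y/X_k) \big] = 1 + \gamma + o(1),
\end{align*}
the second bound being the cross-entropy with the law of $\log E_1$. Together with Fano's inequality this yields, uniformly in $p_k$,
\[
  I(X_k; Y | X_{>k} = 0) \geq h_b(p_k) + p_k \log d_k - o(1).
\]
Let $W_k$ be the weighted sum~(\ref{eq:Iw}) of the first $k$ users when the others are absent. Then
$W_k \geq (1-p_k) W_{k-1} + w_k [ h_b(p_k) + p_k \log d_k ] - o(1)$. Taking $p_1 = 1$ and maximising successively over the other $p_k$, we get
$W_1 \geq w_1 \log d_1 - o(1)$ and $W_k \geq w_k \log( e^{W_{k-1}/w_k} + d_k) - o(1)$. The latter also holds for silent users.
By stability, $W_K \geq V_K - o(1)$.
\end{proof}

\subsection{Low SNR}

\begin{theorem}
\label{th:low}
Let $P_k = p_k P$, where $p$ is a fixed positive probability vector and $P \to 0$. Put $p_A = \sum_{k \in A} p_k$, $\ell = \log(1/P)$ and
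$\kappa = (\log \ell)^2/\ell^2$. Then $\CR$ contains, and is contained in, a region of nonnegative rates of the form
\begin{equation}
  \label{eq:low}
  \sum_{k \in A} R_k \leq p_A \, C(P) + \kappa P \Big( p_A \log \frac{1}{p_A} + o(1) \Big) \qquad \mbox{for all } A \neq \emptyset.
\end{equation}
The inner bound is achieved by simultaneous on-off keying with a common amplitude.
\end{theorem}

\begin{proof}
Let $E_1$ be a unit exponential variable. If $0<\beta<1$, $\alpha > 0$ and $1/\alpha$ is not an integer, then by~\cite[Sec.~3.1]{source}
\begin{equation}
  \label{eq:source}
  E\big[\log (1 + \beta e^{\alpha E_1})\big] = \sum_{n \geq 1} \frac{(-\beta)^n}{n(n\alpha - 1)} + \frac{\pi \beta^{1/\alpha}}{\sin(\pi/\alpha)}.
\end{equation}
Let one user send the energy $x \geq 3$ with probability $\delta = P/x$, and zero otherwise. The output density $q$ satisfies
$q/f_0 = (1-\delta)(1 + \beta e^{xy/(1+x)})$, where $\beta = \delta/((1-\delta)(1+x))$. Using~(\ref{eq:source}) with $\alpha = x/(1+x)$ and
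with $\alpha = x$ gives
\[
  D(q \| f_0) = \frac{\delta x}{1+x} \, \frac{\pi \beta^{1/x}}{\sin(\pi/x)} + O(\delta^2).
\]
Since $I(X;Y) = \delta D(f_x \| f_0) - D(q \| f_0)$, we obtain, uniformly in $x \geq 3$ (compare~\cite{rezki}),
\begin{equation}
  \label{eq:ook}
  \frac{I(X;Y)}{P} = 1 - u(x, \ell) + O(P), \qquad u(x, \ell) \triangleq \frac{\log(1+x)}{x} + B(x) e^{-\ell/x}.
\end{equation}
Here $B(x) = \pi (x+x^2)^{-1/x} / ((1+x) \sin(\pi/x))$. As $x \to \infty$, $B \to 1$ and $B'/B = O(x^{-2} \log x)$. By the last statement of
Lemma~\ref{lemma:single}, $C(P)/P = 1 - u(\ell) + O(P)$, where $u(\ell) = \min_{x \geq 3} u(x, \ell)$.

Let $x$ be a minimiser. As $u(\ell) \leq u(\sqrt{\ell}, \ell) \to 0$, both $x$ and $\ell/x$ tend to infinity. The equation
$\partial u/\partial x = 0$ then gives $B(x) e^{-\ell/x} \sim (\log x)/\ell$. Taking logarithms shows that $x \sim \ell/\log \ell$, and so
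$B(x) e^{-\ell/x}/x \sim \kappa$. For fixed $t$ it follows that
\begin{equation}
  \label{eq:shift}
  u(\ell + t) \leq u(x, \ell + t) = u(\ell) - (t + o(1))\, \kappa.
\end{equation}
Exchanging the roles of $\ell$ and $\ell + t$ shows that the inequality is tight up to $o(\kappa)$. With $t = \log(1/p_A)$, we find that
$C(p_A P)$ has the form of the right hand side of~(\ref{eq:low}). This proves the outer bound, because $\sum_{k \in A} R_k \leq C(p_A P)$.

For the inner bound, let user $k$ send this same energy $x$ with probability $P_k/x$. Then $X_{A^c} = 0$ with probability $1 - O(P)$.
Moreover, the law of $\sum_{k \in A} X_k$ is a mixture which gives weight $1 - O(P^2)$ to a law on $\{0, x\}$ with mean $p_A P (1+O(P))$.
By concavity of mutual information and~(\ref{eq:ook}),
\[
  I(X_A; Y | X_{A^c}) \geq p_A P \, [1 - u(x, \ell+t) - O(P)],
\]
and~(\ref{eq:shift}) completes the proof.
\end{proof}

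By the same expansion of $C$, time sharing with fixed positive fractions $\tau$ has sum rate
$C(P) - \kappa P\, (D(p \| \tau) + o(1))$. On the scale $\kappa P$ it thus meets the dominant face of~(\ref{eq:low}) in a single point.

\section{Maximum Loss Incurred by Time Sharing}
\label{sec:gap}

\begin{theorem}
\label{th:gap}
Let $K \geq 2$. For all positive powers, $\TR \neq \CR$, and every point of $\CR$ can be brought into $\TR$ by reducing the rates by a total of
at most $\log K$. Equivalently, the latter statement reads
\begin{equation}
  \label{eq:gap}
  \Psi_\CR(w) \leq \Psi_\TR(w) + \big( \max_k w_k \big) \log K \qquad \mbox{for all positive } w.
\end{equation}
No constant smaller than $\log K$ has this property for all powers.
\end{theorem}

The equivalence holds because $\max_k w_k$ is the support function of $\{r \geq 0 : \sum_k r_k \leq 1\}$. We prove the three assertions in turn.

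\subsection{The Upper Bound}

By continuity we may assume that $w_1 > \cdots > w_K$. Let $a_k$, $\lambda_k$ and $T$ be as in~(\ref{eq:TS}). By~(\ref{eq:dual}), it
suffices to choose the $r_k$ so that the numbers $D_k = D(f_{\xi_k} \| r_k)$ satisfy
\begin{equation}
  \label{eq:pointwise}
  \sum_k \Delta_k D_k \leq w_1 \log K + T + \sum_k \lambda_k X_k
\end{equation}
for all values of the inputs.

By~(\ref{eq:TS}), $\lambda_k$ is the value at $w_k$ of the convex function $w \mapsto \sup_{Q>0} (wC(Q) - T)/Q$, which vanishes at $w = 0$.
With $\lambda_{K+1} = 0$, the slopes $z_k = (\lambda_k - \lambda_{k+1})/\Delta_k$ therefore satisfy
\begin{equation}
  \label{eq:z}
  z_1 \geq \cdots \geq z_K = a_K, \qquad \sum_k \Delta_k z_k S_k = \sum_k \lambda_k X_k.
\end{equation}
Let $g_0(y) = (1+y)^{-2}$. By Jensen's inequality,
\begin{equation}
  \label{eq:pareto}
  D(f_x \| g_0) \leq 2 \log(2+x) - \log(1+x) - 1 \leq \log(1+x) + c_0,
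\end{equation}
where $c_0 = \log 4 - 1 < \frac12$. Define the densities
\[
  \bar r_k = \frac1K \big[ q_{a_1} + \cdots + q_{a_k} + (K-k)\, g_0 \big].
\]
We always take $r_K = \bar r_K$. The other $r_k$ are allowed to depend on $X_K$, and we distinguish two cases.

\subsubsection{Case I: $z_{K-1} X_K \geq 2/5$}

For $k<K$ let $r_k = q_a$ with $a = 2/5$. By~(\ref{eq:phi}) we have $\phi(2/5) < \log 2$. Since $\xi_k \leq S_k/X_K$,
(\ref{eq:KT}) and~(\ref{eq:z}) give
\[
  D_k \leq \log K + z_{K-1} S_k \leq \log K + z_k S_k.
\]
Furthermore $\bar r_K \geq q_{a_K}/K$, so that $D_K \leq \log K + \phi(a_K) + z_K S$. Summing with the weights $\Delta_k$ and
using~(\ref{eq:z}) proves~(\ref{eq:pointwise}).

\subsubsection{Case II: $z_{K-1} X_K < 2/5$}

Now let $r_k = \bar r_k$ for all $k$. We attribute the whole received energy to user $j$ with probability $\pi_j = X_j/S$ (or $1/K$ if
$S=0$), which on average charges every user its own energy. Note that
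\begin{equation}
  \label{eq:share}
  (1 + \xi_k)(\pi_{k+1} + \cdots + \pi_K) \leq 1,
\end{equation}
because $x/(1+x)$ is increasing. One adjustment is needed. Let $\delta = 0$ if $\pi_K \leq \frac12$, and $\delta = \pi_K/2$ otherwise. Let
$\rho$ be obtained from $\pi$ by moving the mass $\delta$ from index $K$ to index $K-1$, and write $\rho_{>k} = \rho_{k+1} + \cdots + \rho_K$.

Apply~(\ref{eq:mix}) to $\bar r_k$ with the probabilities $\rho_1, \ldots, \rho_k, \rho_{>k}$. By~(\ref{eq:KT}), (\ref{eq:pareto}) and
$\xi_k \leq S$,
\begin{equation}
  \label{eq:Dk}
  D_k \leq \log K + \sum_{j \leq k} \rho_j \big( \phi(a_j) + a_j S \big) + e_k,
\end{equation}
where
\[
  e_k = \sum_{j \leq k} \rho_j \log \rho_j + \rho_{>k} \Big[ c_0 + \log \frac{(1+\xi_k)\, \rho_{>k}}{K-k} \Big],
\]
the last term being absent if $k=K$. Clearly $e_K \leq 0$. For $k \leq K-2$ the adjustment does not affect $\rho_{>k}$, so
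that~(\ref{eq:share}) and $c_0 < \log 2$ give $e_k \leq 0$. For $k = K-1$ we have $\rho_K \leq \frac12$, and hence
\[
  \sum_{j<K} \rho_j \log \rho_j \leq (1-\rho_K) \log(1-\rho_K) \leq -\rho_K/2.
\]
If $\delta = 0$, then~(\ref{eq:share}) gives $e_{K-1} \leq \rho_K (c_0 - \frac12) \leq 0$. If $\delta > 0$, then $\rho_K = \pi_K/2 > \frac14$, and
\[
  e_{K-1} \leq \rho_K \big( c_0 - \tfrac12 - \log 2 \big) = \rho_K \big( \log 2 - \tfrac32 \big) < - \tfrac15.
\]
Summing~(\ref{eq:Dk}) with the weights $\Delta_k$ and using~(\ref{eq:TS}), we find
\begin{align*}
  \sum_k \Delta_k D_k &\leq w_1 \log K + \sum_j \rho_j (T + \lambda_j S) + \Delta_{K-1} e_{K-1} \\
                      &= w_1 \log K + T + \sum_j \lambda_j X_j + \Delta_{K-1} \big( z_{K-1}\, \delta S + e_{K-1} \big).
\end{align*}
If $\delta > 0$ then $z_{K-1} \delta S = z_{K-1} X_K/2 < \frac15$. The last term is thus never positive. This proves~(\ref{eq:pointwise}), and with
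it~(\ref{eq:gap}).

\subsection{The Constant Cannot Be Improved}

Fix $1 = w_1 > \cdots > w_K > 0$. With the notation of Theorem~\ref{th:high}, choose the powers so that $m_k = e^{t/w_k}$, and let
$t \to \infty$. Then $m_{k-1} = o(m_k)$, so that $V_k - t \to v_k$, where
\[
  v_1 = 0, \qquad v_k = w_k \log \big( 1 + e^{v_{k-1}/w_k} \big).
\]
On the other hand $\tau_k C(P_k/\tau_k) \leq \tau_k \phi(b_k) + b_k P_k$ for any $b_k \in (0,1)$. Taking $b_k = 1/(P_k \log P_k)$ and
using~(\ref{eq:phi}) gives $\Psi_\TR(w) \leq t + o(1)$. By Theorem~\ref{th:high}, $\Psi_\CR(w) - \Psi_\TR(w) \geq v_K - o(1)$. As the weights
tend to $1$, $v_K$ tends to $\log K$.

\subsection{The Loss Is Never Zero}

Let user $1$ employ its single-user optimal input, which is bounded. Let user $2$ send the energy $P_2/\varepsilon$ with probability
$\varepsilon$ and zero otherwise, and let the others be silent. The rates $R_1 = I(X_1;Y|X_2) \geq (1-\varepsilon) C(P_1)$ and
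$R_2 = I(X_2;Y)$ are achievable. For small $\varepsilon$ the event $\{Y > \varepsilon^{-1/2}\}$ has probability at most $2\varepsilon$,
while its probability given $X_2 \neq 0$ tends to one. By data processing, $R_2 \geq (1-o(1))\, \varepsilon \log(1/\varepsilon)$.

With $a = C'(P_1)$ we have $\tau_1 C(P_1/\tau_1) \leq C(P_1) - (1-\tau_1)\phi(a)$. Time sharing can therefore reach this $R_1$ only if
$\tau_2 = O(\varepsilon)$, and then~(\ref{eq:LM}) limits user $2$ to the rate $O(\varepsilon \log\log(1/\varepsilon))$. Hence
$\TR \neq \CR$, which completes the proof of Theorem~\ref{th:gap}.

\section{Conclusions}
\label{sec:conclusions}

We have compared time sharing with the capacity region of the single-antenna memoryless noncoherent Rayleigh-fading multiple-access
channel. Outside a discrete set of total SNR values, time sharing is exactly optimal on a piece of the boundary around its point of
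maximum sum rate. It is never optimal on the whole boundary, and its worst-case total loss is $\log K$ nats. We also described the whole
region asymptotically at high and low SNR. We have not estimated the size of the piece in Theorem~\ref{th:local}, decided what happens at
the exceptional SNR values, or found the rest of the boundary exactly at finite SNR.

\appendix

\section*{Appendix A}

In this appendix we prove Lemma~\ref{lemma:single}. We use Descartes' rule of signs for Laplace transforms~\cite{karlin}. Suppose that a
nonzero signed measure on $(0,\infty)$ changes sign $m$ times and that its Laplace transform converges absolutely on $(0,\infty)$. Then the
transform has at most $m$ positive zeros, counted with multiplicity. If it changes sign exactly $m$ times, its signs are those of the
measure in reverse order. In particular, if the transform displays the pattern $-,+,\ldots,+,-$ at increasing points, then the measure
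displays this pattern with the same length.

\emph{Step 1: the zeros of $G_a$.} Let $a = C'(P)$. In the variable $s = 1/(1+x)$, let the mass points be $s_1 < \cdots < s_n = 1$, and put
\[
  p(y) = e^{\phi(a) - a + 1 + \gamma} q_a(y) = \sum_{j=1}^n \nu_j e^{-s_j y}, \qquad g(y) = \log \big( y e^{ay} p(y) \big).
\]
Let $H(s) = \int_0^\infty e^{-sy} g(y) \, \ud y$. Under $f_x$ we have $E[Y] = 1/s$ and $E[\log Y] = -\log s - \gamma$, so that
$G_a(x) = sH(s)$. Thus $H \geq 0$ on $(0,1]$, and
\begin{equation}
  \label{eq:system}
  H(s_j) = 0 \quad (j \leq n), \qquad H'(s_j) = 0 \quad (j<n).
\end{equation}
This accounts for $2n-1$ zeros. As $y \to \infty$ we have $g(y) = (a - s_1) y + \log y + O(1)$, so nonnegativity of $H$ near $0$ requires
$s_1 \leq a$. The function $g$ has the sign of $p(y) - e^{-ay}/y$, which is the Laplace transform of $\sum_j \nu_j \delta_{s_j}$ minus Lebesgue
measure on $(a, \infty)$. If $i \geq 1$ of the $s_j$ are at most $a$, this measure changes sign $2(n-i)+1$ times. Applying the rule twice,
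we conclude that $i=1$ and that $H$ has no further zeros. Therefore
\begin{equation}
  \label{eq:nondeg}
  s_1 \leq a < s_2, \qquad H''(s_j) > 0 \quad (j<n), \qquad H'(1) < 0.
\end{equation}
Conversely, consider any solution of~(\ref{eq:system}) with $\nu_j > 0$, $s_n = 1$ and $s_1 \leq a < s_2$. The same count shows that $H$ has
no other zeros, and $H>0$ near $0$. After normalisation, the solution thus satisfies~(\ref{eq:KT}) and is optimal.

\emph{Step 2: continuation.} The equations~(\ref{eq:system}) express the stationarity of $\int p\,(g-1) \, \ud y$ in
$\nu_1, \ldots, \nu_n, s_1, \ldots, s_{n-1}$. This function is analytic in these variables and in $a$, because under small complex
perturbations $e^{s_1 y} p(y)$ stays in a compact subset of the right half-plane for all $y \geq 0$. At an optimal solution its Hessian form is
\[
  \int_0^\infty \frac{(\delta p)^2}{p} \, \ud y + \sum_{j<n} \nu_j H''(s_j) (\delta s_j)^2,
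\]
which is positive definite. Each optimal solution therefore lies on a locally unique branch of solutions which is analytic in $a$.

Call $P$ \emph{critical} if $s_1 = a$. Near a noncritical $P$ the branch is optimal and noncritical, by Step~1. Along it, $G_a(x)$ is smooth
in $(a,x)$, vanishes at $x=0$ with positive slope, and is positive beyond the largest mass point. Moreover, bounding $q_a$ below by its
term in $e^{-s_1 y}$ gives $G_a(x) \geq (a-s_1)x - O(1)$, locally uniformly in $a$. Property~(ii) thus holds at every noncritical $P$.

\emph{Step 3: at a critical point, $s_1/a$ increases along the branch as $a$ decreases.} Let a dot denote $-a \, \ud/\ud a$ along the branch,
and let $\theta_j = \dot s_j/s_j$, so that $\theta_n = 0$. We must show that $\theta_1 > -1$. Suppose that $\theta_1 \leq -1$. Choose
$i \geq 2$ maximising $\theta_i$, and choose $t$ slightly larger than $\theta_i \geq 0$.

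The Laplace transform of $\dot g - t y g'$ is $F = \dot H + t\,(sH)'$. Differentiating~(\ref{eq:system}) and using~(\ref{eq:nondeg}) gives
\[
  F(s_j) = 0, \quad F'(s_j) = (t - \theta_j)\, s_j H''(s_j) > 0 \quad (j<n), \qquad F(1) = tH'(1) < 0.
\]
Hence $F$ displays the pattern $-,+,\ldots,+,-$ of length $2n-1$. By the rule, so does
\[
  p\,(\dot g - t y g') = \sum_{j=1}^n (\alpha_j + \beta_j y)\, e^{-s_j y}, \qquad \beta_j = \nu_j \big[ (t - \theta_j) s_j - (1+t) a \big],
\]
where the values of the $\alpha_j$ are immaterial. The pattern persists if $y e^{-s_j y}$ is replaced by
$(e^{-s_j y} - e^{-(s_j + \varepsilon) y})/\varepsilon$ with $\varepsilon > 0$ small. It must then occur as a subsequence of the coefficients of
the resulting exponential sum.

Index $j$ contributes the signs $(+,-)$ if $\beta_j > 0$, the signs $(-,+)$ if $\beta_j < 0$, and at most one sign if $\beta_j = 0$. Since
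$s_1 = a$, we have $\beta_1 = -\nu_1 a (1 + \theta_1) \geq 0$. Index $1$ can thus supply only the initial minus sign, and each of the other
$n-1$ indices must supply $(+,-)$. But $\beta_i < 0$ by the choice of $t$, a contradiction.

\emph{Step 4: the exceptional set.} Let $P_0$ be critical, with $n$ mass points. By Steps~1 and~3, the branch through $P_0$ is optimal and
noncritical just below $P_0$, and is not optimal just above $P_0$.

Let $P \downarrow P_0$. The optimal laws converge weakly, and $e^{-y}/(1+P) \leq q_a(y) \leq 1$. The functions $H$ therefore converge locally
uniformly on $\mathrm{Re}\, s > 0$. By weak convergence and Hurwitz's theorem, there is exactly one mass point near each $s_j$ of $P_0$, and
any other mass point tends to $s=0$. By~(\ref{eq:nondeg}) there is at most one such point. There must be one, since otherwise the solution
would lie on the branch through $P_0$. Hence $P$ is noncritical just above $P_0$, and $x_{\max} \to \infty$ as $P \downarrow P_0$ while the
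other mass points stay bounded. (This behaviour was observed numerically in~\cite{abou-faycal}.)

Similarly, as $P \to 0$ we have $a \to 1$, $q_a \to f_0$ and $H \to -(\log s)/s$, whose only zero is the simple one at $s=1$.
By~(\ref{eq:nondeg}) and Hurwitz's theorem, $n=2$ for small $P$, and $s_1 \to 0$.

The critical points thus form a closed set of isolated points which does not accumulate at $0$. Between them $n$ is constant. As
$C(P) \leq \log n$ and $C$ is unbounded, they form a sequence tending to infinity, and we let $P_c$ be its first term.

Suppose finally that~(i) fails at $P$. Both summands have a mass point at zero. Their maxima are therefore mass points $x_i, x_j < x_{\max}$ of
$X^*$, and $x_{\max} - x_i - x_j = 0$. This is impossible if $n=2$. On each interval between consecutive critical points, the finitely many
functions $x_{\max} - x_i - x_j$ are analytic in $a$. They extend analytically across the upper end of the interval, and are positive near
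its lower end. They consequently have finitely many zeros. Taking for $\EX$ these zeros together with the critical points proves the
lemma. \hfill $\square$

\end{document}
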